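# Clearing a Combinatorial Financial Options Market with Early Exercise

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Combinatorial financial options* are calls and puts on linear combinations of assets. Wang et al. designed an exchange that matches them at no risk to itself, provided they are exercised only at expiration. We ask which matches remain riskless for *American* options, and how hard it is to find the best one. In our model, options are divisible and cash-settled, and the exchange holds only cash and the options it has matched. There is no interest, prices may jump arbitrarily, and exercise dates outnumber buy orders.

Early exercise changes the complexity of clearing in both directions. If all offered options are calls, a match is riskless exactly when it splits into matches with one buy order each. Optimal clearing then takes polynomial time, although its European counterpart is coNP-hard. With a single put in the market, optimal clearing is EXPTIME-complete and therefore has no polynomial-time algorithm. This holds for a sufficiently large fixed number of assets, where European clearing is polynomial. With binary-encoded data, approximating the optimal profit to within one dollar is possible in polynomial space and is PSPACE-hard for 19 assets. For standard calls and puts on one asset, we give an exact polynomial-time mechanism.

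## 1 Introduction

An *American option* may be exercised on any date up to its expiration. For example, the holder of an American put on Disney (DIS) with strike 150 may collect \$40 on any day when the stock trades at \$110. A *European option* may be exercised only at expiration.

Wang, Pennock, Devanur, Rothschild, Tao, and Wellman [1] propose an exchange that matches European options across strikes and across combinations of assets. It maximizes net profit, which is the premium collected minus the worst-case loss at expiration. Their market data include American options, which they treat as European because early exercise is seldom profitable for the holder.

A worst-case guarantee, however, has to cover every decision that holders may make. The European analysis settles all contracts at one price vector. With early exercise, different contracts can settle at different prices. The exchange must also decide which of its own options to use before it knows who will exercise next. This paper determines how these two changes affect the matching problem. Throughout, as in [1], the exchange does not trade the underlying assets and makes no assumption about their prices. Section 3 gives the full model.

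### 1.1 An Exchange for Standard American Options

For calls and puts on one asset, a small change to the European mechanism suffices. The worst case evaluates all puts at one price and all calls at a weakly higher price. The change has a visible effect on the two real-market matches presented in [1]. One stays riskless, while the other, with a European profit of \$0.80, can lose \$39.20.

### 1.2 An Exchange for Combinatorial American Options

Wang et al. observe that matching one buy order at a time can miss riskless European trades. We prove that in a market of calls, the matches that split in this way are exactly those that survive early exercise. This yields a small linear program for any number of assets.

One put destroys this structure. The exchange's unused options can then have a guaranteed liquidation value, and protecting that value can require a policy that adapts to the whole exercise history. We show that the resulting problem can encode any exponential-time computation.

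| Market | European clearing | American clearing |
|---|---|---|
| Standard options on one asset | polynomial | polynomial (Theorem 1) |
| Calls on any number of assets | coNP-hard | polynomial (Theorem 3) |
| Calls and one put, on a large enough fixed number of assets | polynomial | EXPTIME-complete (Theorem 4) |

The European column follows from [1]. Their hardness construction consists of calls and one constant payoff, whose removal shifts the optimum by a known amount. For a fixed number of assets, their constraint need only be checked at the polynomially many vertices and rays of a hyperplane arrangement.

### 1.3 Roadmap

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 treats standard options. Section 5 contains the main results: an exact formulation, the mechanism for calls, and the complexity of the general case. Section 6 discusses open questions. Two supporting proofs are deferred to the appendix.

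## 2 Related Work

### 2.1 Arbitrage with American Options

No-arbitrage restrictions on American options go back to Merton [2]. Bayraktar and Zhou [3] establish hedging dualities when American options can be both bought and sold, and [4] gives model-free fundamental theorems. These two works allow dynamic trading in the stock and focus on duality, whereas our focus is computation. Our reduction from partial to whole exercise in Theorem 2 is the averaging argument of [3, Theorem 2.1].

The early-exercise risk of a short box spread is familiar to practitioners. Computing margin by dividing a portfolio among prescribed offsets is also classical [5]. Theorem 3 identifies a setting in which a static division is optimal among all exercise policies.

### 2.2 Complexity of Combinatorial Markets

Matching is coNP-complete for divisible Boolean bets [6] and coNP-hard for European combinatorial options [1]. To our knowledge, the complexity of matching American combinatorial options has not been studied. Our linear program for calls resembles the sufficient condition for zonotope containment of Sadraddini and Tedrake [7]. Their condition is conservative in general, while ours turns out to be exact under early exercise.

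Iterating a piecewise linear map for a number of steps given in binary is EXPTIME-complete [8]. So is bounding the running time of a linear constraint loop in fixed dimension [9, Theorem 45]. Our starting point, Lemma 1, combines results of this kind with Savitch's midpoint recursion [10], and we do not claim it as a contribution. The new steps are Lemmas 2 and 3. They carry the computation into a market where holders act in any order, every basket has nonnegative weights, and there is only one put.

## 3 Background and Notations

Write $u_+=\max\{u,0\}$. There are $U$ assets, with price vector $S\in\mathbb R^U_{\ge0}$. A call with weights $\omega\in\mathbb R^U$ and strike $K\ge0$ pays $(\omega\cdot S-K)_+$. The corresponding put pays $(K-\omega\cdot S)_+$.

The market has $M\ge1$ buy orders with bids $b$ and $N$ sell orders with asks $a$. Negating the weights and strike of each put, we write their payoffs as
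$$f_m(S)=(\alpha_m\cdot S-p_m)_+,\qquad g_n(S)=(\beta_n\cdot S-q_n)_+ .$$
Let $\beta$ be the matrix with columns $\beta_n$. All data are rational and encoded in binary. A *match* sells fractions $\gamma\in[0,1]^M$ to the buy orders and buys fractions $\delta\in[0,1]^N$ from the sell orders.

There are $T>M$ exercise dates, the last being the common expiration date. On date $t$, an adversary announces a price $S_t$ and the amounts $x_t\ge0$ that holders exercise. The exchange observes both and exercises amounts $y_t\ge0$ of its own options at the same price. The totals must satisfy $\sum_t x_t\le\gamma$ and $\sum_t y_t\le\delta$. The exchange's loss is
$$\sum_{t=1}^T\big(x_t\cdot f(S_t)-y_t\cdot g(S_t)\big).$$

**Definition 1 (Margin).** The *margin* $L^*(\gamma,\delta)$ is the infimum of the numbers $L$ for which some policy guarantees a loss of at most $L$. It may be negative or $+\infty$. *Optimal clearing* maximizes the net profit
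$$b\cdot\gamma-a\cdot\delta-L^*(\gamma,\delta).$$

With a single date, this would be the European problem of [1]. When constructing policies, we ignore any holder's exercise that pays zero.

*Remark.* It matters that the exchange does not trade the assets. With costless short positions and no dividends, it could carry an exercised basket to expiration, and the European margin would suffice. This is Merton's argument [2]. Our model describes an exchange whose guarantee does not rely on such positions.

## 4 Consolidating Standard American Options

Consider standard calls and puts on one asset. For a given match, let $\Psi_C(S)$ be the payoff of the sold calls minus that of the bought calls. Define $\Psi_P(S)$ in the same way for puts. The European constraint is $\Psi_C(S)+\Psi_P(S)\le L$ for all $S$. We replace it with a constraint on two prices:
$$\max_{\gamma,\delta,L}\ b\cdot\gamma-a\cdot\delta-L\quad\text{s.t.}\quad \Psi_C(S)+\Psi_P(s)\le L\quad\forall\,0\le s\le S.\tag{AM.1}$$

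**Example 1 (A match that fails).** Example 1 of [1] sells a DIS call at strike 110 and a put at 150, and buys a call at 150 and a put at 110. It collects \$40.80 against a European liability of \$40. Suppose the sold put is exercised at price 110, and the sold call is later exercised at price 150. The exchange pays \$80, and its own options are worthless at both prices. ∎

**Example 2 (A match that survives).** Example 2 of [1] sells an Apple call at strike 160 and a put at 80, and buys a call at 80 and a put at 160. Here $\Psi_P$ is nondecreasing, so
$$\Psi_C(S)+\Psi_P(s)\le\Psi_C(S)+\Psi_P(S)=-80 .$$
The match satisfies AM.1 with its European offset. ∎

**Theorem 1.** *For standard options on one asset,*
$$L^*(\gamma,\delta)=\sup_{0\le s\le S}\big(\Psi_C(S)+\Psi_P(s)\big).$$
*Mechanism AM.1 clears such a market optimally in polynomial time.*

*Proof.* For the lower bound, fix $s\le S$. The adversary exercises all puts on the first date at price $s$. It then moves the price permanently to $S$ and exercises all calls. A bought put yields at most its payoff at $s$, and a bought call at most its payoff at $S$.

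For the upper bound, suppose the supremum is finite. Letting $S\to\infty$ shows that the exchange has bought at least as many calls as it has sold. Give it unlimited puts of strike zero, which are worthless. It answers each exercised unit of a call with a unit of its lowest-strike remaining call. It answers each exercised unit of a put with a unit of its highest-strike remaining put. At the final price $z$, it exercises everything left.

Consider the calls. Let $x_m$ be the total amounts exercised by holders and $y_n$ the total amounts used in answers, so that $\sum x_m=\sum y_n$. Let $S$ be the maximum of $z$ and the strikes used in answers. Answering strike $p$ with strike $q$ loses at most $q-p$ per unit. The loss on calls is therefore at most
$$\sum_m x_m(S-p_m)-\sum_n y_n(S-q_n)-\sum_n(\delta_n-y_n)(z-q_n)_+ .$$
A used call has $q_n\le S$. A remaining call has a strike at least as high as every used strike, so $(z-q_n)_+=(S-q_n)_+$. Hence the loss on calls is at most $\Psi_C(S)$.

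Symmetrically, the loss on puts is at most $\Psi_P(s)$, where $s$ is the minimum of $z$ and the put strikes used. Since $0\le s\le z\le S$, the formula follows.

By piecewise linearity, it suffices to impose the constraint when $s$ and $S$ are each a strike or zero, and to require that at least as many calls are bought as sold. This is a linear program with $O((M+N)^2)$ constraints. ∎

## 5 Combinatorial American Options

### 5.1 Matching Orders through Delivery Plans

We first remove prices from the problem. Think of an exercise of buy order $m$ as a demand for the basket $\gamma_m\alpha_m$, in return for the payment $\gamma_mp_m$. The exchange must assemble this basket at once from its own options.

A *history* $\sigma$ is a possibly empty sequence of distinct buy orders.

**Definition 2 (Delivery plan).** A *plan* for $(\gamma,\delta,L)$ assigns a *response* $y_\sigma\in\mathbb R^N_{\ge0}$ to each nonempty history and a *closing exercise* $e_\sigma\in\mathbb R^N_{\ge0}$ to each history. Let $Y_\sigma$ be $e_\sigma$ plus the responses at all nonempty prefixes of $\sigma$, including $\sigma$ itself. We require
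$$\beta y_\sigma\ge\gamma_m\alpha_m\ \text{ if $\sigma$ ends in $m$},\qquad \beta e_\sigma\ge0,\tag{1}$$
$$Y_\sigma\le\delta,\qquad q\cdot Y_\sigma-\sum_{m\in\sigma}\gamma_mp_m\le L.\tag{2}$$

This gives a linear program of exponential size:
$$\max_{\gamma,\delta,L,y,e}\ b\cdot\gamma-a\cdot\delta-L\quad\text{s.t. (1) and (2) hold for all }\sigma.\tag{AM.2}$$

**Theorem 2.** *A plan for $(\gamma,\delta,L)$ exists if and only if $L^*(\gamma,\delta)\le L$. Thus AM.2 clears any market optimally in exponential time.*

*Proof. Suppose a plan exists.* Assume first that each holder exercises in full or not at all. The exchange follows the responses, ordering simultaneous exercises by index, and uses $e_\sigma$ at expiration. At price $S$, the response to $m$ yields at least
$$S\cdot\beta y_\sigma-q\cdot y_\sigma\ge\gamma_m\alpha_m\cdot S-q\cdot y_\sigma .$$
The net loss on this exercise is at most $q\cdot y_\sigma-\gamma_mp_m$. Likewise, the closing exercise contributes at most $q\cdot e_\sigma$. By (2), the total loss is at most $L$.

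For partial exercise, draw independent thresholds uniformly from $(0,\gamma_m]$ for each $\gamma_m>0$. Imagine that $m$ is exercised in full when its cumulative exercise first reaches its threshold. This happens on date $t$ with probability $x_{t,m}/\gamma_m$. The exchange plays the expectation of its action in the imagined game. This policy uses no future information and is feasible. Its loss is the expected imagined loss, which is at most $L$.

*Suppose no plan exists.* Let $V_\sigma(d)$ be the least loss bound of a plan with holdings $d$ when only the buy orders outside $\sigma$ remain. It is a nonincreasing polyhedral convex function of $d$, possibly $+\infty$, and $V_\emptyset(\delta)>L$. By Definition 2, $V_\sigma(d)$ is the largest of the number
$$\min\{q\cdot e:\ 0\le e\le d,\ \beta e\ge0\}\tag{3}$$
and, for $m\notin\sigma$, the numbers
$$\min\{q\cdot y-\gamma_mp_m+V_{\sigma m}(d-y):\ 0\le y\le d,\ \beta y\ge\gamma_m\alpha_m\}.\tag{4}$$
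We show by backward induction that, for any $\ell<V_\sigma(d)$, the adversary can force a further loss above $\ell$ if more than $M-|\sigma|$ dates remain.

By linear programming duality, (3) equals $\max_{S\ge0}-d\cdot g(S)$. If it exceeds $\ell$, the adversary keeps the price at a maximizer and exercises nothing.

Otherwise (4) exceeds $\ell$ for some $m$. Dualize the constraint $\beta y\ge\gamma_m\alpha_m$, using Farkas' lemma if (4) is infinite. This gives $S\ge0$ such that
$$\gamma_m(\alpha_m\cdot S-p_m)-y\cdot(\beta^\top S-q)+V_{\sigma m}(d-y)>\ell\quad\text{for all }0\le y\le d.$$
The adversary exercises $m$ at price $S$. Given the exchange's action $y$, obtain $y'$ by zeroing the coordinates with $g_n(S)=0$. Then $y\cdot g(S)=y'\cdot(\beta^\top S-q)$ and $V_{\sigma m}(d-y)\ge V_{\sigma m}(d-y')$. The current loss plus $V_{\sigma m}(d-y)$ therefore exceeds $\ell$, and induction applies.

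Choosing $L<\ell<V_\emptyset(\delta)$ gives $L^*>L$. ∎

### 5.2 A Polynomial-Time Mechanism for Calls

The simplest plans reserve a portfolio $y_m\ge0$ for each buy order in advance, subject to
$$\sum_m y_m\le\delta,\qquad \beta y_m\ge\gamma_m\alpha_m\quad\forall m.\tag{5}$$
Let $L^+(\gamma,\delta)$ be the minimum of $\sum_m(q\cdot y_m-\gamma_mp_m)_+$ subject to (5), or $+\infty$ if (5) is infeasible. The corresponding mechanism has $O(MN)$ variables:
$$\max\ b\cdot\gamma-a\cdot\delta-\sum_mL_m\quad\text{s.t. (5)},\quad L_m\ge0,\quad L_m\ge q\cdot y_m-\gamma_mp_m .\tag{AM.3}$$

**Example 3 (Matching separately and in batch).** Example 3 of [1] sells calls on $A+2B$ and $A+B$, both at strike 300. It buys a call on $A+3B$ at 300 and a call on $A$ at 250. The reservations $(2/3,1/3)$ and $(1/3,2/3)$, noted there, give $L^+=0$.

Example 4 of [1] sells calls on $A+B$ and $B+C$, and buys calls on $A+B+C$ and $B$. Its strikes make the European offset zero. Each sold call needs the entire call on $A+B+C$, so $L^+=\infty$. The next theorem shows that no adaptive policy can bound the loss either. ∎

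Let $\Phi(\delta)=\min_{S\ge0}\delta\cdot g(S)$ be the guaranteed value of the bought options.

**Theorem 3.** *Every match satisfies*
$$L^+(\gamma,\delta)-\Phi(\delta)\le L^*(\gamma,\delta)\le L^+(\gamma,\delta).$$
*Suppose all sell orders have zero payoff at some common price vector, as they do when all are calls. Then:*

1. *Mechanism AM.3 clears the market optimally in polynomial time.*
2. *A match has margin at most $L$ if and only if it splits into European matches, each with one buy order, whose offsets sum to at most $L$.*

*Proof.* Reservations, together with $e_\sigma=0$, form a plan. This proves the upper bound.

For the lower bound, take a plan with loss bound $L$, and let $S^\circ$ attain $\Phi=\Phi(\delta)$. Since $\beta e_\sigma\ge0$,
$$q\cdot e_\sigma\ge e_\sigma\cdot(q-\beta^\top S^\circ)\ge-\Phi.$$
Write $c_m(y)=q\cdot y_m-\gamma_mp_m$. For any ordering of all buy orders, the plan's responses along that ordering satisfy (5). By (2), every prefix sum of their costs $c_m$ is at most $L+\Phi$, including the empty sum.

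Fix $t\in[0,1]^M$ and relabel so that $t_1\ge\dots\ge t_M$. Put $t_0=1$ and $t_{M+1}=0$. The responses $y$ along this ordering satisfy
$$\sum_m t_mc_m(y)=\sum_{j=0}^M(t_j-t_{j+1})\sum_{m\le j}c_m(y)\le L+\Phi.$$
The solutions of (5) form a nonempty compact convex set, so the minimax theorem gives
$$L^+=\min_y\max_{t\in[0,1]^M}\sum_m t_mc_m(y)=\max_{t\in[0,1]^M}\min_y\sum_m t_mc_m(y)\le L+\Phi .$$

Under the additional hypothesis, which calls satisfy at $S=0$, we have $\Phi\equiv0$. This proves (1).

For (2), each reservation satisfies $\gamma_mf_m\le y_m\cdot g+(c_m(y))_+$ at every price, so it is a European match. Unreserved holdings can be added to any piece. Conversely, suppose $\gamma_mf_m\le d_m\cdot g+L_m$ at every price, with $\sum_m d_m\le\delta$. Evaluating at the common price vector gives $L_m\ge0$. By duality,
$$\min\{q\cdot y-\gamma_mp_m:0\le y\le d_m,\ \beta y\ge\gamma_m\alpha_m\}=\sup_{S\ge0}\big(\gamma_m(\alpha_m\cdot S-p_m)-d_m\cdot g(S)\big)\le L_m .$$
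Hence $L^+\le\sum_mL_m$. ∎

*Remarks.* The hypothesis allows weights of either sign and arbitrary buy orders. It also covers any mixture of offered calls and puts that are all out of the money at today's prices. The general lower bound is tight in Example 2, where $L^+=0$, $\Phi=80$, and $L^*=-80$.

### 5.3 The Complexity of Matching with One Put

Call a market *restricted* if every option is written on a basket with nonnegative weights, one sell order is a put, and all other orders are calls.

**Theorem 4.** *Deciding whether the optimal net profit reaches a given value is EXPTIME-complete. There is a constant $U_0$ such that hardness holds for restricted markets with $U_0$ assets. The same holds for deciding whether a given match has margin at most a given value.*

By the time hierarchy theorem, these problems have no polynomial-time algorithm, without any complexity assumption. Tolerating an error lowers the complexity, but only to polynomial space.

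**Theorem 5.** *The optimal net profit of any market can be computed to within additive error one in polynomial space. This task is PSPACE-hard for restricted markets with 19 assets.*

We reduce through two games between a *challenger* and a *prover*. Distances are in the maximum norm. The symbol $\Lambda$ denotes a sufficiently large number, computable in polynomial time from the instance, which may differ between statements.

**Definition 3 (Challenge game).** A game of *width* $w$ has a layered directed graph with root $0$ and other nodes $1,\dots,M$. Each node has at most two successors, all in the next layer. Each node $m\ge1$ has a polytope $Q_m\subseteq[0,1]^w\times[0,1]^w$, given by inequalities.

A register $r$ starts at zero, and the challenger walks from the root. When the walk enters $m$, the prover must replace $r$ by some $r'$ with $(r,r')\in Q_m$. The prover *wins* if it has a strategy that can always do so. It *$\eta$-wins* if it can keep every pair within distance $\eta$ of the required polytope.

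**Lemma 1.** *(a) For some fixed width, deciding whether the prover wins is EXPTIME-hard. (b) For width four, given $\eta>0$ in binary, it is PSPACE-hard to distinguish games that the prover wins from games that it does not $\eta$-win.*

The proof is in Appendix A.1. Option holders need not follow a graph, so our second game has no prescribed order.

**Definition 4 (Summation game).** A game of dimension $D$ has nonempty polytopes $P_1,\dots,P_M,C\subseteq\mathbb R^D$ and a starting state $s_0\in C$. The challenger names distinct indices in any order. The prover answers $m$ by adding some $z\in P_m$ to the state. It *wins* if it can always keep the state in $C$. It *$\eta$-wins* if it can keep each answer within $\eta$ of its polytope and each state within $\eta$ of $C$.

**Lemma 2.** *For fixed $w$, a challenge game can be converted in polynomial time into a summation game of dimension $2w+7$. If the prover wins the former, it wins the latter. If it $\eta$-wins the latter, where $0\le\eta\le1/\Lambda$, then it $\Lambda\eta$-wins the former.*

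*Proof.* A state consists of a polynomial $\pi$ of degree at most six and two registers, one for even layers and one for odd layers. At node $m$, call the register of its layer *new* and the other *old*. The polynomial will release the prover whenever the challenger leaves the graph.

For each node $m$, including the root, let $\mathcal N(m)$ be its set of successors. Choose $h_m$ of degree at most two that equals $0$ at $m$ and $1$ on $\mathcal N(m)$. Set
$$\pi_m(x)=h_m(x)^2+(M+1)\prod_{i\in\mathcal N(m)\cup\{m\}}(x-i)^2 .$$
Then $\pi_m$ equals $0$ at $m$, equals $1$ at its successors, and is at least $M+1$ at every other node. Let $W\ge M+1$ bound all these values. Define:

- $s_0=(\pi_0,0,0)$;
- $F_m$, for $m\ge1$, as the states with $\pi=\pi_m$ and $(\text{old},\text{new})\in Q_m$;
- $G$ as the states with $\pi$ a constant in $[1,W]$ and both registers in $[0,1]^w$;
- $C$ as the convex hull of $s_0$, $G$, and all the $F_m$.

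Let $R$ be the diameter of $C$. The polytope $P_m$ consists of the increments of norm at most $R$ that lower $\pi(m)$ by exactly one and leave the old register of $m$ unchanged. The dimension is fixed, so all vertices can be listed in polynomial time.

*Suppose the prover wins the challenge game.* While the challenger follows edges, the prover follows its strategy and moves into $F_m$ when $m$ is named. These increments lie in $P_m$.

Suppose the current node is $m$ and the challenger names a non-successor $i$. Indices are distinct, so $i\ne m$ and $\pi_m(i)\ge M+1$. The prover keeps both registers and replaces $\pi$ by the constant $\pi_m(i)-1\ge M$. It answers each later index by lowering the constant by one. There are at most $M-1$ later indices, so the state stays in $G$.

*Suppose the prover wins the summation game.* Let the challenger follow edges, and assume the state is in $F_m$, with $F_0=\{s_0\}$. After a successor $i$ is named, the state has $\pi(i)=0$. The linear functional $\pi(i)$ vanishes on $F_i$ and is at least one on every other set generating $C$. The state therefore lies in $F_i$. Its old register is unchanged, so its new register is a legal answer in the challenge game.

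For an $\eta$-win, let $\kappa=7M^6$, which bounds the norm of each evaluation functional. If the state is within $\xi$ of $F_m$, then the next state is within $\eta$ of a point of $C$ with $\pi(i)\le\kappa(\xi+2\eta)$. That point puts at most this much weight on generators outside $F_i$. Provided the weight is below one, the next state is within $\eta+R\kappa(\xi+2\eta)$ of $F_i$. Over at most $M$ rounds, the error is at most $(3R\kappa+1)^M\eta$. The old register changes by at most $\eta$ in each round, which proves the claim. ∎

**Lemma 3.** *For fixed $D$, a summation game can be converted in polynomial time into a restricted market with $D+4$ assets and the following properties. Put $J=M+1$.*

1. *The optimal net profit is at most $M+J$.*
2. *If the prover wins, accepting all orders has margin $-J$ and net profit $M+J$.*
3. *If the optimal net profit is at least $M+J-\varepsilon$, where $0\le\varepsilon\le1/\Lambda$, then the prover $\Lambda\varepsilon$-wins.*

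*Proof.* We use $D+2$ *ledger* assets and two *key* assets. Represent a state $s$ and an increment $z$ by the ledger baskets
$$\hat s=\theta\Big(s,\ 1,\ -1-\sum_i s_i\Big),\qquad \hat z=\theta\Big(z,\ 0,\ -\sum_i z_i\Big).$$
The entries of each basket sum to zero. Choose $\theta\in(0,1]$ so that all entries lie in $[-1,1]$ for $s\in C$ and $z\in\bigcup_mP_m$. Let $\mathbf 1$ be one share of every ledger asset, and let $k_m=(m,M^2-m^2)$ be a basket of key assets.

Buy order $m$ bids one dollar for a call on $k_m$ with strike one. The following options are offered at ask zero.

| Name | Quantity | Basket | Strike |
|---|---|---|---|
| Move call | one for each $m$ and vertex $z$ of $P_m$ | $k_m+\mathbf 1+\hat z$ | $2$ |
| Vertex call | one for each vertex $c$ of $C$ | $\mathbf 1-\hat c$ | $1$ |
| Stock call | one for each ledger asset $i$ | $J+(\hat s_0)_i$ shares of $i$ | $0$ |
| Put | one | $2J\mathbf 1$ | $2J$ |

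All weights are nonnegative, so the market is restricted.

*Suppose the prover wins.* We give a plan for accepting all orders. When the prover answers $m$ with $z$, the exchange does three things:

- It exercises a convex combination of move calls, obtaining $k_m+\mathbf 1+\hat z$ for two dollars.
- It draws $\mathbf 1-\hat z\ge0$ from the stock calls.
- It sells $2\cdot\mathbf 1$ through the put for two dollars.

This response delivers $k_m$ at no net cost, and the holder pays one dollar. After $j$ responses, with state $s\in C$, the remaining stock is $(J-j)\mathbf 1+\hat s\ge0$.

To close, the exchange draws this stock and pays one dollar for vertex calls averaging to $\mathbf 1-\hat s$. It sells the resulting basket $(J-j+1)\mathbf 1$ through the put. In total it has sold $J+j+1\le2J$ copies of $\mathbf 1$, so the put suffices. Its total gain is $j-1+(J-j+1)=J$. Thus the plan has $L=-J$.

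*Now consider any match and any plan.* Let $y$ be a response to $m$. Write $y^{(i)}$ for its total amount of move calls with key $k_i$, and set $\nu(y)=\sum_i y^{(i)}$. We have
$$(2m,1)\cdot k_i=M^2+m^2-(i-m)^2 .$$
Multiplying the key coordinates of (1) by $(2m,1)$ therefore gives
$$(M^2+m^2)\big(\nu(y)-\gamma_m\big)\ge\sum_{i\ne m}y^{(i)}\ge0.\tag{6}$$

Let $S^*$ price each ledger asset at $1/(D+2)$ and both key assets at zero. The quantity $\beta_n\cdot S^*-q_n$ equals $-1$ for a move call and $0$ for a vertex call or the put. For the stock calls, these quantities sum to $J$. Let $\rho_\sigma\ge0$ be the value at $S^*$ of the offered stock that $Y_\sigma$ does not draw. Then (2) implies
$$L+J\ \ge\ \rho_\sigma+S^*\cdot\beta Y_\sigma+\Big(\nu(Y_\sigma)-\sum_{m\in\sigma}\gamma_m\Big).\tag{7}$$
All three terms on the right are nonnegative, by (1) and (6). Hence $L\ge-J$, and the net profit $\sum_m\gamma_m-L$ is at most $M+J$. This proves the first two properties.

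For the third, define a prover's strategy from an optimal plan. At history $\sigma$, the prover answers with the sum of the vertices $z$ of all move calls, weighted by their amounts in $y_\sigma$.

First let $\varepsilon=0$. Then every $\gamma_m=1$, and all three terms in (7) vanish. By (6), each response to $m$ uses exactly one unit of move calls, all with key $k_m$. The answer thus lies in $P_m$. Moreover, the closing exercise uses no move calls, all stock is drawn, and the ledger part of $\beta Y_\sigma$ is zero.

Let $s$ be the current state, and let $\lambda_c$ be the amounts of vertex calls in $Y_\sigma$. Project the ledger part of $\beta Y_\sigma$ orthogonally to $\mathbf 1$. This gives
$$\hat s=\sum_c\lambda_c\hat c .\tag{8}$$
Coordinate $D+1$ gives $\sum_c\lambda_c=1$, and the first $D$ coordinates then give $s\in C$. The prover wins.

For $\varepsilon>0$, each $1-\gamma_m$ and each term in (7) is at most $\varepsilon$. A response has $|\nu(y)-1|\le\varepsilon$ and, by (6), uses at most $2M^2\varepsilon$ units with other keys. The answer is therefore within $O(M^2\varepsilon/\theta)$ of $P_m$. The closing exercise uses at most $\varepsilon$ units of move calls. The undrawn stock and the ledger part of $\beta Y_\sigma$ have entries in $[0,(D+2)\varepsilon]$. Thus (8) holds with error $O(D\varepsilon)$. Normalizing $\lambda$ places $s$ within $O(D\varepsilon/\theta^2)$ of $C$. ∎

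*Proof of Theorem 4.* Membership follows from Theorem 2. For hardness, apply Lemmas 2 and 3 to the games of Lemma 1(a), with $\eta=\varepsilon=0$. The prover wins exactly when the optimal net profit is $M+J$. This is also exactly when accepting all orders has margin at most $-J$. The number of assets is the constant $2w+11$. ∎

*Proof of Theorem 5.* Apply the same lemmas to the games of Lemma 1(b). We obtain a market with $2\cdot4+11=19$ assets and a number $\varepsilon>0$ of polynomial bit length. Its optimal net profit is $M+J$ in one case and below $M+J-\varepsilon$ in the other. Multiplying all weights, strikes, and bids by $3/\varepsilon$ makes the gap exceed three. The polynomial-space algorithm is in Appendix A.2. ∎

## 6 Discussion

For an exchange that holds only cash and options, the exercise rule determines which matches are safe. When the offered options can all be worthless at once, batch matching has no advantage over the best division into single-buyer matches. The exchange can reserve each hedge at the time of the trade. In general, adapting to the exercise history saves at most the guaranteed value of the bought options, and computing that saving is intractable.

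Two questions remain. *First*, where does hardness begin? We have a polynomial-time mechanism for standard options on one asset and PSPACE-hardness for 19 assets. Our reductions also use numbers with many digits, so they leave open coarse approximation for markets with small integer data.

*Second*, what changes if the exchange may carry the underlying assets at a cost? Costless positions restore the European margin, while our model permits no positions. On the empirical side, we have not rerun the experiments of [1]. Mechanism AM.1 would determine how many of their matches survive early exercise.

## A Deferred Proofs from Section 5

### A.1 Proof of Lemma 1

**Part (a).** We use the simulation of Siegelmann and Sontag [11]. Any Turing machine can be simulated, with polynomial slowdown, by iterating a fixed rational affine map followed by coordinatewise truncation to $[0,1]$. The initial vector is computable from the input in polynomial time. A designated coordinate stays zero until the simulation halts, when it becomes one.

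Take a machine that halts in exponential time on the negative instances of an EXPTIME-complete language and runs forever on the positive ones. Add a coordinate that accumulates the halting signal. Truncation equals $u_+-(u-1)_+$, so we may store these two terms separately. We obtain a fixed rational matrix $A$ and vector $c$ for which the following problem is EXPTIME-hard. Given $z_0$ and $H=2^k$, with $k\ge1$ in unary, decide whether the first coordinate of $z_H$ is zero, where
$$z_t=(Az_{t-1}+c)_+ .\tag{9}$$
All orbits that arise lie in a fixed box.

We express (9) by linear constraints, using complementary slackness. Here $\mathbf 1$ is the all-ones vector. Fix a rational $\zeta\in(0,1/2]$ with $\zeta\|A^\top\lambda\|_\infty\le1/2$ whenever $0\le\lambda\le2\cdot\mathbf 1$. For $t=1,\dots,H$, impose the *step constraints*
$$z_t\ge0,\qquad u_t:=z_t-Az_{t-1}-c\ge0,$$
$$0\le\lambda_t\le2\cdot\mathbf 1,\qquad \mu_t:=\mathbf 1+\zeta A^\top\lambda_{t+1}-\lambda_t\ge0,$$
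$$G_{t-1}=\mathbf 1\cdot z_t-c\cdot\lambda_t+\zeta G_t .$$
The *end constraints* fix $z_0$, set the first coordinate of $z_H$ to zero, and require
$$\lambda_{H+1}=0,\qquad G_H=0,\qquad G_0=\lambda_1\cdot Az_0 .$$

Put $E_t=G_t-\lambda_{t+1}\cdot Az_t$. Expanding gives
$$E_{t-1}-\zeta E_t=\mu_t\cdot z_t+\lambda_t\cdot u_t\ge0 .$$
Multiply by $\zeta^{t-1}$ and sum over $t$. Since $E_0=E_H=0$, every term on the right vanishes. Each coordinate of $\mu_t+\lambda_t$ is at least $1/2$, so in each coordinate either $z_t$ or $u_t$ is zero. This is (9).

Conversely, take an orbit whose first coordinate at time $H$ is zero. Define $\lambda_t$ backwards, equal to $\mathbf 1+\zeta A^\top\lambda_{t+1}$ in the coordinates where $z_t>0$ and zero elsewhere. Define $G_t$ backwards by its recurrence. Both inner products above vanish, so $E_0=0$ and all constraints hold. The numbers $G_t$ are bounded by a constant because $\zeta\le1/2$.

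Let $X_t=(z_t,\lambda_{t+1},G_t)$, confined to a sufficiently large fixed box and rescaled to a unit cube. The step constraints are one polyhedral relation between $X_{t-1}$ and $X_t$. The end constraints are linear in $(X_0,X_H)$.

The game's register holds a start, a midpoint, and an end. The first node requires the start and end to satisfy the end constraints. It is followed by $k$ layers of two nodes, with all edges between consecutive layers. One node in each layer requires the new start and end to equal the old start and midpoint. The other requires them to equal the old midpoint and end. The last layer also imposes the step constraints on the new start and end.

By induction on $j$, the prover can succeed from a given start and end with $j$ halvings left exactly when a path of $2^j$ steps joins them. Thus it wins exactly when the whole system is feasible. The width is fixed.

**Part (b).** Subset-sum games are PSPACE-complete [12]. Taking complements, it is PSPACE-hard to decide a sentence
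$$\mathsf Q_1x_1\cdots \mathsf Q_kx_k\in\{0,1\}:\quad\sum_i c_ix_i\ne c_0,$$
with integers $c_i$ in binary. Let $o_i(t_0,t_1)$ be $t_0+t_1$ if $\mathsf Q_i=\exists$, and $\min\{t_0,t_1\}$ otherwise.

The register is $(t_0,t_1,s,v)$, with $t_0,t_1\in[0,1]$. We confine $s$ to $[-B,B]$ and $v$ to $[0,B^2]$, where $B=1+\sum_{i=0}^k|c_i|$, and rescale them to $[0,1]$. The following constraints use the unscaled values.

The first node requires $s=-c_0$, $v=c_0^2$, and $o_1(t_0,t_1)\ge1$. It is followed by $k$ layers, with all edges between consecutive layers. Layer $i$ has a node for each $x\in\{0,1\}$, requiring
$$s'=s+c_ix,\qquad v'=v+2c_ixs+c_i^2x .$$
This node also requires $t_x\le o_{i+1}(t_0',t_1')$ if $i<k$, and $t_x\le v'$ if $i=k$. These constraints are polyhedral and maintain $v=s^2$.

If the sentence is true, the prover sets $t_0$ and $t_1$ to the truth values of the two continuations. It wins because a nonzero integer has square at least one.

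If the sentence is false, the challenger keeps the remaining sentence false. It chooses a false branch at a universal quantifier, and the branch with larger $t_x$ at an existential one. With errors at most $\eta$, the last chosen $t_x$ is at least $2^{-k}-O(k\eta)$. The chosen bits satisfy $\sum_i c_ix_i=c_0$, so the final $v$ is at most $O(k^2B^2\eta)$. For a suitable $\eta$ of polynomial bit length, the last constraint cannot hold within the tolerance. ∎

### A.2 The Upper Bound in Theorem 5

Alternating polynomial time equals PSPACE [13]. Fix a target profit $v$ and a grid of mesh $\eta$. Below, each $\Lambda$ has polynomially many bits and is independent of $\eta$.

An alternating machine guesses $(\gamma,\delta,L)$ on the grid. Its universal player repeatedly names a new buy order or stops. Its existential player supplies a response or a closing exercise on the grid. The machine accepts if the constraints of AM.2 along the play, and the inequality $b\cdot\gamma-a\cdot\delta-L\ge v$, hold up to error $\Lambda\eta$. If the optimum is at least $v$, rounding an optimal plan gives an accepting strategy.

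Conversely, an accepting strategy is an approximate plan, which we repair. Let $\mathcal P$ be the polytope of tuples $(\gamma,\delta,y_1,\dots,y_M)$ satisfying (5) and the variable bounds. It contains zero. Along every complete ordering, the approximate plan nearly satisfies the inequalities of $\mathcal P$.

We use Hoffman's bound [14]: a point that violates a feasible linear system by at most $\xi$ is within $\Lambda\xi$ of a solution, where $\Lambda$ depends only on the coefficient matrix. For a rational matrix, Cramer's rule bounds its bit length by a polynomial. One such bound covers all systems obtained from $\mathcal P$ by fixing coordinates.

First replace $(\gamma,\delta)$ by a nearest pair that extends to a point of $\mathcal P$. Then proceed by increasing length of $\sigma$. Replace $y_\sigma$ by a nearest vector for which the repaired values along $\sigma$ extend to a point of $\mathcal P$. Such a vector exists by the choice made at the previous level.

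To bound the change, complete $\sigma$ to any ordering. Apply Hoffman's bound with the earlier repaired values held fixed. If those values moved by at most $\xi$, then $y_\sigma$ moves by at most $\Lambda(\xi+\eta)$. There are $M+1$ levels, so every change is at most $\Lambda\eta$ after enlarging $\Lambda$.

Next repair each $e_\sigma$ so that it is nonnegative, fits within the remaining holdings, and satisfies $\beta e_\sigma\ge0$. This system contains zero, so Hoffman's bound applies again. Raising $L$ by $\Lambda\eta$ now gives an exact plan. The optimum is therefore at least $v-\Lambda\eta$.

The optimum lies between zero and $\sum_m b_m+\sum_n|q_n|$. Choose $\eta$ so that $\Lambda\eta\le1/4$. Binary search then finds the optimum to within one in polynomial space. ∎
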